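\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Observation}[Theorem]{Observation}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\mD}{\textnormal{mDatalog}}
\newcommand{\MSO}{\textnormal{MSO}}
\newcommand{\rel}[1]{\textnormal{\textbf{#1}}}
\newcommand{\Root}{\rel{root}}
\newcommand{\Leaf}{\rel{leaf}}
\newcommand{\Label}{\rel{label}}
\newcommand{\Child}{\rel{child}}
\newcommand{\Desc}{\rel{desc}}
\newcommand{\Sib}{\rel{sib}}
\newcommand{\Fc}{\rel{fc}}
\newcommand{\Ns}{\rel{ns}}
\newcommand{\Ls}{\rel{ls}}
\newcommand{\fm}[1]{\textit{#1}}
\newcommand{\Ans}{\fm{Ans}}
\newcommand{\tauGK}{\tau_{\textit{GK}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{On the number of intensional predicates\\ in monadic datalog on unranked trees}
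\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frochaux and Schweikardt (2013) studied monadic datalog on 48 relational
representations of finite unranked labeled trees. For each of these, we
determine how many intensional predicates unary queries need, counting the
query predicate. If the root predicate is available, or both the leaf and
the last-sibling predicate are, then two always suffice, and one does not.
For the other representations, and any alphabet with at least two labels,
$k+1$ predicates are strictly more expressive than $k$, for every $k\geq1$.
The case of a single label is settled as well.
\end{abstract}

\section{Introduction}

What monadic datalog can say about a tree depends on the relations by which
the tree is presented. Gottlob and Koch \cite{GK} proved that it defines all
unary queries of monadic second-order logic ($\MSO$) on ordered trees, given
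the first-child and next-sibling relations and predicates for the labels, the
root, the leaves and the last siblings. Frochaux and Schweikardt \cite{FS13}
considered 32 schemas for ordered trees and 16 for unordered trees, and
observed that none of the last three predicates can be dispensed with. Later
work has concentrated on query containment \cite{FGS,FS16} and on the
elimination of recursion \cite{MOW}.

A program that simulates a tree automaton in the usual way has at least one
intensional predicate for each state. Since a predicate is one bit of working
memory per node, it is natural to ask whether their number has to grow with
the query. We show that this depends precisely on the three predicates singled
out in \cite{FS13}. Call a schema \emph{anchored} if it contains the root
predicate, or both the leaf and the last-sibling predicate.
\begin{itemize}
\item Over an anchored schema, every unary monadic datalog query can be
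rewritten to use one recursive predicate and a non-recursive query predicate.
Two predicates are in general necessary.
\item Over a schema that is not anchored, each additional intensional
predicate yields new queries. The only exception are unordered trees with a
single label, represented by the child relation and possibly the descendant
relation. There, one predicate suffices.
\end{itemize}
In particular, with the schema of \cite{GK}, every regular language of ordered
unranked trees is accepted by a program that has just one intensional
predicate. The rewriting is effective, but it produces very large programs,
and we make no claim about their optimal size.

The closest earlier results concern the number of set variables in other
logics. Thomas \cite{Thomas} showed that one existential set quantifier
suffices for $\MSO$ on words; see Potthoff \cite{Potthoff} for finite trees
and Matz \cite{Matz} for existential $\MSO$ on pictures. We borrow from this
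line of work the idea of recording states only at widely spaced positions and
spreading their bits over the space in between. In datalog, however, the set
cannot be guessed and then checked. It has to be computed, and it can only be
read positively. Strict hierarchies are known for the number of set
quantifiers in existential $\MSO$ on finite structures \cite{Otto} and for the
number of variables in the modal $\mu$-calculus \cite{BGL}. These do not yield
our lower bound, which concerns finite trees and rules that may inspect and
write to arbitrarily distant nodes. Its proof uses homomorphisms to force any
program to write the same information everywhere along a long path, and
concludes with the familiar fooling set for set disjointness \cite{KN}. To our
knowledge, neither the collapse nor the hierarchy was known for monadic
datalog on trees.

Section~\ref{sec:prelim} introduces notation, and Section~\ref{sec:nf} provides
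a normal form. Section~\ref{sec:upper} deals with anchored schemas.
Section~\ref{sec:lower} deals with the others and ends with the full
classification, Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Trees and Schemas}

Trees are finite, non-empty and unranked, and their nodes carry labels from a
fixed finite non-empty alphabet $\Sigma$. Following \cite{FS13}, let
\[
 \tau_u:=\{\Label_\alpha:\alpha\in\Sigma\}\cup\{\Child\},\qquad
 \tau_o:=\{\Label_\alpha:\alpha\in\Sigma\}\cup\{\Fc,\Ns\}.
\]
A \emph{schema} is either $\tau_u^M:=\tau_u\cup M$ with
$M\subseteq\{\Desc,\Sib,\Root,\Leaf\}$, used for unordered trees, or
$\tau_o^M:=\tau_o\cup M$ with $M\subseteq\{\Child,\Desc,\Root,\Leaf,\Ls\}$,
used for ordered trees. The atoms $\Child(u,v)$, $\Fc(u,v)$, $\Ns(u,v)$ and
$\Desc(u,v)$ state that $v$ is a child, the first child, the next sibling and
a proper descendant of $u$, respectively. The atom $\Sib(u,v)$ states that $u$
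and $v$ are distinct and have the same parent, and $\Ls(v)$ states that $v$ is
the last child of some node. Thus $\Ls$ is false at the root. The schema of
\cite{GK} is $\tauGK:=\tau_o^{\{\Root,\Leaf,\Ls\}}$. We identify a tree with
its representation over the schema at hand. A schema $\tau$ is
\emph{anchored} if $\Root\in\tau$ or $\{\Leaf,\Ls\}\subseteq\tau$.

The \emph{successors} of a node are its children if the tree is unordered, and
its first child and its next sibling (where present) if the tree is ordered.
The successor relation forms a tree with the same nodes and the same root,
the \emph{skeleton}. Every node except the root thus has a unique
\emph{predecessor}. A \emph{chain of length $i$} is a sequence
$w_0,\dots,w_i$ in which each $w_{j+1}$ is a successor of $w_j$.

\subsection{Monadic Datalog}

We use the syntax and least fixpoint semantics of \cite{GK,FS13}. Rules contain
neither negation nor equality, and all intensional predicates are unary. A
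\emph{query} $Q$ is a program with a distinguished intensional predicate, and
$Q(T)$ is the value of this predicate on the tree $T$. We write $\mD(\tau)$
for the class of unary queries on trees definable in this way over $\tau$.
For $k\geq1$, the class $\mD_k(\tau)$ consists of those definable with at most
$k$ intensional predicates, \emph{including} the query predicate.

A formula is \emph{positive} if it is built from relational atoms and
\emph{false} by $\wedge$, $\vee$ and $\exists$. We allow positive formulas as
rule bodies. This costs no extra predicates: pass to disjunctive normal form,
write one rule per disjunct, and ensure safety by a case distinction over the
label of the head variable. We also allow intensional predicates without
rules; they are empty. For $i\geq1$, let $\fm{succ}^i(x,y)$ be a positive
formula stating that a chain of length $i$ leads from $x$ to $y$.

A \emph{derivation} is a finite tree of intensional facts in which each fact
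is the head of a rule instance whose extensional atoms are true, and has the
intensional atoms of that instance as its children. We also evaluate programs
on infinite structures. The following holds there as well.

\begin{Fact}[Folklore]\label{fact:basic}
A fact belongs to the least fixpoint iff it has a derivation, and iff it is
true in every interpretation of the intensional predicates that is closed
under the rules. If $h$ is a homomorphism defined on the substructure induced
by the elements used in a derivation of $P(v)$, then $P(h(v))$ is derivable in
the target of $h$.
\end{Fact}

\subsection{Monadic Second-Order Logic}

Every query in $\mD(\tau)$ is effectively definable in $\MSO(\tau)$, and all
the relations above are $\MSO$-definable from $\tau_u$ or $\tau_o$,
respectively (see \cite{FS13}). We use two further results.

\begin{Theorem}[Doner \cite{Doner}, Thatcher and Wright \cite{TW}]\label{thm:TW}
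For every $\MSO$-sentence on finite trees over a finite ranked alphabet, one
can compute a deterministic bottom-up tree automaton that accepts exactly its
models.
\end{Theorem}

\begin{Theorem}[Gottlob and Koch \cite{GK}]\label{thm:GK}
Every unary $\MSO$-definable query on ordered trees belongs to $\mD(\tauGK)$.
\end{Theorem}

\section{A Normal Form for Monadic Datalog on Trees}\label{sec:nf}

A query is a \emph{two-pass query} if its query predicate $\Ans$ occurs in no
rule body, and its other intensional predicates are divided into
\emph{subtree predicates} and \emph{context predicates} as follows. Consider a
rule instance in a tree whose extensional atoms are true and whose head is
$P(v)$.
\begin{itemize}
\item If $P$ is a subtree predicate, then each intensional atom of the body is
a subtree predicate applied to a successor of $v$.
\item If $P$ is a context predicate, then each context predicate in the body
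is applied to the predecessor of $v$.
\end{itemize}
Evaluating unary $\MSO$ queries in two passes is a standard technique, cf.\
\cite{NS,GK}. We need it for all 48 schemas, without adding extensional
predicates, and therefore give a proof. First we bound the branching of
unordered trees.

\begin{Lemma}\label{lem:branching}
For every unary $\MSO$ query $q$ on unordered trees one can compute a number
$c\geq2$ with the following property. If $v\in q(T)$, then by deleting
subtrees from $T$, without creating new leaves, one can obtain a tree $T'$
with $v\in q(T')$ in which no node has more than $c$ children.
\end{Lemma}
\begin{proof}
Order $T$ arbitrarily and mark $v$. By Theorem~\ref{thm:TW}, a deterministic
automaton with, say, $n$ states decides whether $v\in q(T)$ from the binary
skeleton of the marked ordered tree. Let $c:=2n+1$. A node with more than $c$
children has $n+1$ consecutive children whose subtrees do not contain $v$.
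Two of these, $u$ and a later one $u'$, receive the same state. Delete the
children from $u$ up to, but excluding, $u'$, along with their descendants.
In the skeleton this replaces the subtree at $u$ by that at $u'$, so the
automaton still accepts. No leaf is created. Repeat as long as necessary.
\end{proof}

A unary query $q$ is \emph{preserved under $\tau$-homomorphisms} if
$h(q(T'))\subseteq q(T)$ for every homomorphism $h\colon T'\to T$ between
trees represented over $\tau$. The equivalence of (a) and (b) below is similar
in spirit to a characterisation by ten Cate, Dalmau and Opr\v{s}al \cite{tCDO}
for tree-shaped datalog on arbitrary instances.

\begin{Proposition}\label{prop:nf}
For every schema $\tau$ and every unary query $q$, the following are equivalent:
\begin{enumerate}[(a)]
\item $q\in\mD(\tau)$.
\item $q$ is $\MSO$-definable and preserved under $\tau$-homomorphisms.
\item $q$ is defined by a two-pass query of schema $\tau$.
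\end{enumerate}
The translation from (a) to (c) is effective.
\end{Proposition}
\begin{proof}
Only the implication from (b) to (c) needs proof. The \emph{profile} of a node
lists the unary symbols of $\tau$ that hold at it. For ordered trees it also
says which of the two possible successors exist. For unordered trees it also
gives the number of children, and we only consider numbers up to the bound $c$
of Lemma~\ref{lem:branching}. The rank of a profile is the number of
successors. A \emph{code} of $(T,v)$ is the skeleton of $T$, with each node
labeled by its profile and by a bit that is $1$ exactly at $v$. The first
child is listed before the next sibling; in the unordered case, the children
may be listed in any order.

Being a code is a first-order property of ranked trees, and the relations of
$T$ are $\MSO$-definable in a code. So there is a deterministic bottom-up
automaton, with transition function $\delta$ and set $F$ of final states, that
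accepts exactly the codes of the pairs $(T,v)$ with $v\in q(T)$.

For a profile $\pi$ of rank $m$, let $\fm{star}_\pi(x,y_1,\dots,y_m)$ be the
conjunction of the unary atoms that $\pi$ lists for $x$, of the $\Child$-,
$\Fc$- or $\Ns$-atoms making $y_1,\dots,y_m$ successors of $x$ as prescribed by
$\pi$, and, if $\Sib\in\tau$, of all $\Sib(y_i,y_j)$ with $i\neq j$. For each
state $s$ we use a subtree predicate $U_s$ and a context predicate $D_s$. For
$s\in F$ and $\alpha\in\Sigma$ we take the rule
$D_s(x)\leftarrow\Label_\alpha(x)$. Whenever
$\delta((\pi,0),s_1,\dots,s_m)=s$, we take the rules
\begin{align*}
 U_s(x)&\leftarrow \fm{star}_\pi(x,\bar y)\wedge\textstyle\bigwedge_{j}U_{s_j}(y_j),\\
 D_{s_i}(y_i)&\leftarrow \fm{star}_\pi(x,\bar y)\wedge D_s(x)\wedge
   \textstyle\bigwedge_{j\neq i}U_{s_j}(y_j)\qquad(1\leq i\leq m),
\end{align*}
and whenever $\delta((\pi,1),s_1,\dots,s_m)=s$, the rule
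\[
 \Ans(x)\leftarrow \fm{star}_\pi(x,\bar y)\wedge D_s(x)\wedge
   \textstyle\bigwedge_{j}U_{s_j}(y_j).
\]
This is a two-pass query. Call a map $h$ from the positions of a ranked tree
to the nodes of $T$ a \emph{match} if
$\fm{star}_\pi(h(p),h(p_1),\dots,h(p_m))$ holds for each position $p$ with
profile $\pi$ and children $p_1,\dots,p_m$. By induction, $U_s(u)$ is derivable
iff some ranked tree with all bits $0$ evaluates to $s$ and has a match sending
its root to $u$. Likewise, $D_s(u)$ is derivable iff some ranked tree with one
hole and all bits $0$ is accepted when the hole is given state $s$, and has a
match sending the hole to $u$. Hence $\Ans(v)$ is derivable in $T$ iff a code of
some pair $(T',v')$ with $v'\in q(T')$ has a match sending $v'$ to $v$.

If $v\in q(T)$, such a match exists: use the identity in the ordered case, and
the inclusion provided by Lemma~\ref{lem:branching} in the unordered case.
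Conversely, a match preserves the unary relations of $\tau$, the relations
forming the skeleton, and $\Sib$ if $\Sib\in\tau$. It therefore also preserves
$\Child$ and $\Desc$, which are unions of compositions of skeleton relations.
So it is a $\tau$-homomorphism from $T'$ to $T$, and (b) gives $v\in q(T)$.
\end{proof}

\section{Two Predicates Suffice for Anchored Schemas}\label{sec:upper}

We will keep the values of the predicates of a two-pass query only for certain
nodes, called anchors, and store them on chains below these nodes.

\subsection{Choosing Anchors}

For a set $K$ of nodes and $i\geq1$, let $C_i(K)$ be the set of all $(v,w)$
such that $v\in K$ and there is a chain $v,w_1,\dots,w_i=w$ with
$w_1,\dots,w_i\notin K$. In this situation we call $v$ the \emph{owner} and $i$
the \emph{index} of $w$. Both are determined by $w$, since $v$ is the nearest
element of $K$ above $w$ in the skeleton.

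\begin{Lemma}\label{lem:anchors}
Let $\tau$ be anchored and $N\geq2$. One can compute positive formulas
$\gamma_1(x,y),\dots,\gamma_N(x,y)$ over $\tau$ and a unary symbol $K$ such
that every tree $T$ has a set $K$ of \emph{anchors} with these properties:
\begin{description}
\item[(A1)] Every anchor owns a node of index $N$.
\item[(A2)] Every chain with $2N+1$ nodes contains an anchor.
\item[(A3)] In $(T,K)$, the formula $\gamma_i$ defines $C_i(K)$, for each $i\leq N$.
\item[(A4)] The anchors can be listed as $v_1,v_2,\dots$ so that, for
$i\leq N$ and $(v_n,w)\in C_i(K)$, the formula $\gamma_i(v_n,w)$ already holds
in $(T,\{v_1,\dots,v_{n-1}\})$.
\end{description}
\end{Lemma}
\begin{proof}
First let $\Root\in\tau$. The anchors are the nodes whose depth in the skeleton
is divisible by $N+1$ and at which a chain of length $N$ starts. Then (A1) is
clear. In a chain with $2N+1$ nodes, one of the first $N+1$ has a depth
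divisible by $N+1$, and it is an anchor. This is (A2). Let $\gamma_i(x,y)$ be
\[
 \Big(\Root(x)\vee\exists z\,\big(K(z)\wedge\fm{succ}^{N+1}(z,x)\big)\Big)
 \wedge\exists z\,\fm{succ}^N(x,z)\wedge\fm{succ}^i(x,y).
\]
If an anchor is not the root, then the node $N+1$ steps above it is an anchor
too. This gives (A3), and also (A4) if the anchors are listed by increasing
depth.

Now let $\{\Leaf,\Ls\}\subseteq\tau$, so that trees are ordered. We define $K$
bottom-up in the skeleton: $v\in K$ iff $v$ is not the root and there is a
chain $v,w_1,\dots,w_N$ with $w_1,\dots,w_N\notin K$. Again (A1) is clear. In a
chain with $N+2$ nodes, the second node or one of the later nodes is an anchor.
This gives (A2), and shows that no node has index $N+1$.

A \emph{shape} is a prefix-closed set $B\subseteq\{\Fc,\Ns\}^*$ whose longest
words have length $N$. Let $\fm{end}_{\Fc}:=\Leaf$ and $\fm{end}_{\Ns}:=\Ls$.
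With variables $x_u$ for $u\in B$, and with $d$ ranging over $\{\Fc,\Ns\}$, let
\[
 \theta_B:=\bigwedge_{ud\in B}d(x_u,x_{ud})\ \wedge
 \bigwedge_{u\in B,\ ud\notin B}
 \Big(\fm{end}_d(x_u)\vee\exists z\,\big(d(x_u,z)\wedge K(z)\big)\Big).
\]
Let $\gamma_i(x,y)$ be the disjunction, over all shapes $B$ and all $u\in B$ of
length $i$, of the formula obtained from $\theta_B$ by renaming $x_\varepsilon$
to $x$ and $x_u$ to $y$ and quantifying the other variables existentially.

An anchor $v$ and the nodes it owns form a shape $B$, when addressed by the
chains from $v$. None of these nodes is the root, so they satisfy $\theta_B$.
Only anchors strictly below $v$ in the skeleton are needed for this. We obtain
one inclusion of (A3), and (A4) for a listing by decreasing depth.

Conversely, let $(v_u)_{u\in B}$ satisfy $\theta_B$ in $(T,K)$. The node
$v_\varepsilon$ has a next sibling or satisfies $\Ls$, so it is not the root.
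For $u\neq\varepsilon$, every chain of length $N$ from $v_u$ leaves the set
$\{v_{u'}:u'\in B\}$, and $\theta_B$ forces its first node outside this set to
be an anchor. Hence $v_u\notin K$. As $B$ contains a word of length $N$, it
follows that $v_\varepsilon\in K$, and that
$(v_\varepsilon,v_u)\in C_{|u|}(K)$ for all $u\neq\varepsilon$.
\end{proof}

\subsection{The Simulation}

\begin{Theorem}\label{thm:collapse}
If $\tau$ is anchored, then $\mD(\tau)=\mD_2(\tau)$. More precisely, every
query of schema $\tau$ can be effectively translated into a query of schema
$\tau$ that is equivalent on trees and has only the intensional predicates $X$
and $\Ans$, where the query predicate $\Ans$ occurs in no rule body.
\end{Theorem}
\begin{proof}
By Proposition~\ref{prop:nf} we may start from a two-pass query $Q$ with
intensional predicates $P_1,\dots,P_m,\Ans$. Combine the rules for $P_j$ into
one rule $P_j(x)\leftarrow\beta_j(x)$ with a positive body, and those for
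$\Ans$ into $\Ans(x)\leftarrow\beta(x)$. Apply Lemma~\ref{lem:anchors} with
$N:=2m+2$, and let $R:=4N+1$. Define
\[
 \kappa(x):=\exists y\,\exists z\,\big(\fm{succ}^1(x,y)\wedge\fm{succ}^1(y,z)
 \wedge X(y)\wedge X(z)\big),
\]
and let $\hat\gamma_i$ be $\gamma_i$ with $\kappa$ substituted for $K$. For
$1\leq j\leq m$ and $r\geq0$ let
\begin{align*}
 \varphi_j^0(x)&:=\exists y\,\big(\hat\gamma_{2j+2}(x,y)\wedge X(y)\big),\\
 \varphi_j^{r+1}(x)&:=\varphi_j^0(x)\vee\beta_j[\varphi^r](x),
\end{align*}
where $[\varphi^r]$ denotes the substitution of $\varphi_i^r$ for $P_i$, for
all $i$. The new program is
\begin{align}
 X(y)&\leftarrow\hat\gamma_1(x,y)\vee\hat\gamma_2(x,y),\label{r1}\\
 X(y)&\leftarrow\hat\gamma_{2j+2}(x,y)\wedge\varphi_j^R(x)\qquad(1\leq j\leq m),\label{r2}\\
 \Ans(x)&\leftarrow\beta[\varphi^R](x).\label{r3}
\end{align}
Fix a tree $T$ with its set $K$ of anchors. Let $P_j^T$ be the value of $P_j$
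computed by $Q$, and let $X^T$ be the value of $X$ computed by the new program.
It suffices to show that $\varphi_j^R$ defines $P_j^T$ in $(T,X^T)$, for
each~$j$.

\smallskip\noindent\emph{Soundness.}
Let $X^*$ consist of all nodes of index $1$ or $2$ and, for each $j$, of the
nodes of index $2j+2$ whose owner belongs to $P_j^T$. Note that $X^*$ contains
no anchor. We claim that $\kappa$ defines $K$ in $(T,X^*)$. By (A1), every
anchor satisfies $\kappa$. Conversely, if $y,z\in X^*$ and $z$ is a successor
of $y$, then $y$ and $z$ have consecutive indices from $\{1,2,4,6,\dots,N\}$.
So $y$ has index $1$, and its predecessor is an anchor.

By (A3), $\hat\gamma_i$ therefore defines $C_i(K)$ in $(T,X^*)$. Since owner
and index are unique, $\varphi_j^0$ defines a subset of $P_j^T$. By induction
on $r$, so does each $\varphi_j^r$, because the sets $P_j^T$ are closed under
the rules of $Q$. Thus $X^*$ is closed under (\ref{r1}) and (\ref{r2}), and
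$X^T\subseteq X^*$. By positivity, in $(T,X^T)$ the formula $\kappa$ defines a
subset of $K$, and $\varphi_j^R$ defines a subset of $P_j^T$.

\smallskip\noindent\emph{Completeness.}
From now on formulas are evaluated in $(T,X^T)$. List the anchors as in (A4).
If $\kappa$ holds at $v_1,\dots,v_{n-1}$, then rule (\ref{r1}) puts all nodes
of index $1$ or $2$ owned by $v_n$ into $X^T$, and by (A1), $\kappa$ holds at
$v_n$. So $\kappa$ defines $K$, and $\hat\gamma_i$ defines $C_i(K)$. Together
with (A1) and rule (\ref{r2}), this shows:
\begin{equation}\label{eq:store}
 \text{if $v\in K$ and $\varphi_j^R(v)$ holds, then $\varphi_j^0(v)$ holds.}
\end{equation}
We prove $\varphi_j^R(v)$ for all $j$ and all $v\in P_j^T$ by induction on the
height of a derivation of $P_j(v)$. Cut each branch of the derivation at the
first fact $P_i(w)$, other than the conclusion itself, for which $w\in K$.
Such a fact has a derivation of smaller height, so $\varphi_i^0(w)$ holds by
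the induction hypothesis and (\ref{eq:store}).

As $Q$ is a two-pass query, a branch consists of context facts, which move up
the skeleton one step at a time, followed by subtree facts, which move down
one step at a time. Among any $R=4N+1$ consecutive facts on a branch there are
thus $2N+1$ whose nodes form a chain, and by (A2) one of these nodes is an
anchor. Hence the truncated derivation has height at most $R$, and all its
facts at depth $R$ are places where we have cut. Going from its leaves to its
root, we find that $\varphi_i^{R-d}(w)$ holds for each of its facts $P_i(w)$ at
depth $d$: the first disjunct applies where we have cut, and the second
elsewhere. For $d=0$ this is the claim.
\end{proof}

As usual, a query \emph{accepts} a tree if it selects the root. For this
purpose, the second predicate can often be saved.

\begin{Corollary}\label{cor:one}
\begin{enumerate}[(a)]
\item If $\Root\in\tau$, then for every query of schema $\tau$ there is one
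with a single intensional predicate that accepts the same trees.
\item On ordered trees, $\mD_2(\tauGK)$ contains all unary $\MSO$ queries, and
every $\MSO$-definable set of trees is accepted by a query in $\mD_1(\tauGK)$.
\end{enumerate}
\end{Corollary}
\begin{proof}
For (a), replace (\ref{r3}) by $X(x)\leftarrow\Root(x)\wedge\beta[\varphi^R](x)$
and make $X$ the query predicate. Both $\kappa$ and $\varphi_j^0$ test $X$ only
at nodes that have a predecessor, and (\ref{r1}) and (\ref{r2}) derive $X$ only
at such nodes. So the new rule does not affect the rest of the computation,
and it alone decides whether the root is selected. Part (b) follows from (a)
and Theorems~\ref{thm:GK} and~\ref{thm:collapse}.
\end{proof}

For unary queries, on the other hand, Theorem~\ref{thm:collapse} is optimal.

\begin{Observation}\label{obs:one}
If $\tau$ is anchored, then $\mD_1(\tau)\neq\mD(\tau)$.
\end{Observation}
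\begin{proof}
A \emph{step} is a $\Child$-edge in an unordered tree and an $\Fc$-edge in an
ordered tree. If $\Root\in\tau$, let $q$ select all nodes where a step starts
and all nodes reached from the root by an even number of steps. Otherwise, let
$q$ select all nodes where a step ends and all nodes from which a leaf is
reached by an even number of steps. Clearly $q\in\mD(\tau)$. Let $T_n$ be the
path $u_0,\dots,u_n$ with root $u_0$ and all labels equal. Its \emph{special}
node is $u_n$ in the first case and $u_0$ in the second. Then $q(T_n)$ contains
all other nodes, and it contains the special node iff $n$ is even.

Suppose that $q$ is defined using a single intensional predicate and at most
$r$ variables per rule. Take an even $n\geq r+2$ and a rule instance that
derives the special node of $T_n$ for the first time. Its intensional premises
concern non-special nodes, and it omits some $u_i$ with $0<i<n$. Map $u_j$ to
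$u_j$ for $j<i$, and to $u_{j+1}$ for $j>i$. This yields a rule instance in
$T_{n+1}$ with a true body. So the special node of $T_{n+1}$ is selected,
although $n+1$ is odd.
\end{proof}

\section{The Hierarchy for Schemas that are not Anchored}\label{sec:lower}

Call $\tau$ \emph{degenerate} if $|\Sigma|=1$ and $\tau$ is $\tau_u$ or
$\tau_u^{\{\Desc\}}$. In Sections~\ref{sub:query} and~\ref{sub:bound} we fix
$k\geq1$ and a schema $\tau$ that is neither anchored nor degenerate. Then
$\Root\notin\tau$, and we are in one of two cases:
\begin{description}
\item[(I)] $\Leaf\in\tau$, and therefore $\Ls\notin\tau$.
\item[(II)] $\Leaf\notin\tau$, and $\Ns\in\tau$ or $\Sib\in\tau$ or $|\Sigma|\geq2$.
\end{description}
We describe ordered trees. If $\tau$ is a schema for unordered trees, the order
is to be forgotten.

\subsection{A Query with $k+1$ Predicates}\label{sub:query}

Let $\Omega:=\{1,2,3\}\times\{1,\dots,k\}$. We encode words over the letters
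$\square$, $\#$, and $A_S$, $B_S$ for $S\subseteq\Omega$. Assign pairwise
distinct numbers $e(\sigma)\geq2$ to the letters $\sigma$ of the form $A_S$ or
$B_S$. Choose $a,b\in\Sigma$, distinct if $|\Sigma|\geq2$. To \emph{flag} a
node means to give it a new first child, labeled $b$. All other nodes are
labeled $a$. Each letter has a \emph{cell}:
\begin{itemize}
\item The $\#$-cell consists of a node $s$ and its child $t$.
\item The $\square$-cell arises from it by flagging $s$. We call the new child
$\ell$, and refer to $s,\ell,t$ as the nodes number $1,2,3$ of the cell.
\item For any other letter $\sigma$, with $e=e(\sigma)$, we add to the
$\square$-cell a downward path $g_1,\dots,g_{e+7}$ and flag $g_3$, $g_4$,
$g_{e+5}$ and $g_{e+6}$. In case (I), $g_1$ becomes the last child of $s$. In
case (II), it becomes the only child of $\ell$.
\end{itemize}
For a finite word $w$, the tree $T(w)$ consists of the cells for the letters of
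$w\square$, where the node $s$ of each cell but the first is the only child of
the node $t$ of the preceding cell. In case (I) we delete the node $t$ of the
last cell.

No node of $T(w)$ has more than three children, so there is a positive
$\tau$-formula $\fm{ch}(x,y)$ defining the child relation on all these trees.
In case (I), let $\eta(y,z):=\Leaf(y)$. In case (II), let $\eta(y,z)$ be
$\Ns(y,z)$ if $\Ns\in\tau$, else $\Sib(y,z)$ if $\Sib\in\tau$, and else
$\Label_b(y)\wedge\Label_a(z)$. Put
\begin{align*}
 \fm{fork}(x,y,z)&:=\fm{ch}(x,y)\wedge\fm{ch}(x,z)\wedge\eta(y,z),\\
 \fm{flag}(x)&:=\exists y\,\exists z\ \fm{fork}(x,y,z),\\
 \fm{link}(x_1,x_2,x_3,y)&:=\fm{fork}(x_1,x_2,x_3)\wedge\fm{ch}(x_3,y)\wedge\fm{flag}(y).
\end{align*}
Let $d$ be the distance from $s$ to $g_3$, which is $3$ in case (I) and $4$ in
case (II). For $\sigma\notin\{\square,\#\}$, let $\fm{is}_\sigma(x)$ be a
positive formula saying that on some downward $\fm{ch}$-path from $x$, the
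nodes at distances $d$, $d+1$, $d+e(\sigma)+2$ and $d+e(\sigma)+3$ satisfy
$\fm{flag}$.

\begin{Fact}\label{fact:formulas}
In every tree $T(w)$ the following holds.
\begin{enumerate}[(a)]
\item $\fm{flag}$ defines the set of flagged nodes.
\item $\fm{link}(x_1,x_2,x_3,y)$ holds iff there are two consecutive cells,
neither a $\#$-cell, such that $x_1,x_2,x_3$ are the nodes $s,\ell,t$ of the
first and $y$ is the node $s$ of the second.
\item $\fm{is}_\sigma(x)$ holds iff $x$ is the node $s$ of a $\sigma$-cell.
\end{enumerate}
\end{Fact}
\begin{proof}
In case (I), the flagged nodes are exactly the parents of leaves. In case (II),
a flagged node has two children, labeled $b$ and $a$ in this order, and every
other node has at most one child. This proves (a).

Since $d\geq3$ and $e(\sigma)\geq2$, a flagged node has a flagged grandchild
only if the two are the nodes $s$ of consecutive cells. Then $x_3$ must be $t$,
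and $\eta$ forces $x_2$ to be $\ell$. The converse in (b) is immediate.

A flagged node with a flagged child is the node $g_3$ or $g_{e+5}$ of some
cell. Two such nodes on a common downward path belong to the same cell, and
their distance $e+2$ identifies its letter. This proves (c).
\end{proof}

The query $Q_k$ has the intensional predicates $P_1,\dots,P_k$ and the query
predicate $\Ans$. With $\bar x=x_1,x_2,x_3$ and $\bar y=y_1,y_2,y_3$, its rules
are, for all $S\subseteq\Omega$ and $(p,j)\in S$,
\begin{align*}
 P_j(x_p)&\leftarrow\fm{link}(\bar x,y)\wedge\fm{is}_{B_S}(x_1),\\
 P_j(x_p)&\leftarrow\fm{link}(\bar x,y_1)\wedge\fm{link}(\bar y,z)\wedge P_j(y_p),\\
 \Ans(x_1)&\leftarrow\fm{link}(\bar x,y)\wedge\fm{is}_{A_S}(x_1)\wedge P_j(x_p).
\end{align*}
Thus a $B_S$-cell sends the elements of $S$ upwards until a $\#$-cell stops
them, with $(p,j)$ represented by $P_j$ at node number $p$. By
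Fact~\ref{fact:formulas} we have:
\begin{description}
\item[(Q1)] If $Q_k(T(w))\neq\emptyset$, then $w$ has a factor without $\#$
that begins with some $A_S$ and ends with some $B_{S'}$, where
$S\cap S'\neq\emptyset$.
\item[(Q2)] If $S\cap S'\neq\emptyset$ and $n\geq0$, then
$Q_k(T(A_S\,\square^n B_{S'}))\neq\emptyset$.
\end{description}

\subsection{The Lower Bound}\label{sub:bound}

A program with fewer predicates might try to spread its information over many
cells, as in Section~\ref{sec:upper}. To rule this out, we run it on infinite
structures that can be shifted into themselves.

An \emph{infinite word} $w$ has as its positions either $\Z$ or
$\Z\times\Z$, ordered lexicographically. Every position $i$ has a next position
$i+1$ and a previous one. The $\tau$-structure $\cS(w)$ consists of one cell
for each position, where the node $s$ of cell $i+1$ is the only child of the
node $t$ of cell $i$. The relation $\Desc$ consists of the descendant pairs
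within each cell and of all pairs $(u,v)$ where $u$ is the node $s$ or $t$ of a
cell and $v$ lies in any later cell. The other relations are defined as in
trees.

\begin{Fact}\label{fact:shift}
Let $w,w'$ be infinite words, and let $f$ be a strictly increasing map from a
set $J$ of positions of $w$ to positions of $w'$. Suppose that
\begin{itemize}
\item $f(i+1)=f(i)+1$ whenever $i,i+1\in J$, and
\item for each $i\in J$, either $w'(f(i))=w(i)$, or $w(i)=\square$ and
$w'(f(i))\neq\#$.
\end{itemize}
Sending each node of cell $i$ to the node of the same name in cell $f(i)$ is
then a $\tau$-homomorphism from the substructure of $\cS(w)$ on the cells in
$J$ to $\cS(w')$. The same holds if the source is replaced by a tree
$T(\cdot)$, or if the target is replaced by a tree $T(\cdot)$ whose first and
last cells are avoided by $f$.
\end{Fact}
\begin{proof}
The only facts involving two cells are $\Desc$-facts and the $\Child$- and
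$\Fc$-facts between consecutive cells. These are preserved. Adding the path
$g_1,g_2,\dots$ to a $\square$-cell destroys only $\Ls(t)$ in case (I) and only
$\Leaf(\ell)$ in case (II), and the respective symbol is not in $\tau$.

The inner cells of a finite tree satisfy the same facts as in an infinite
structure. The only additional facts in the outer cells are $\Root(s)$ in the
first cell and, in the last cell, $\Ls(\ell)$ in case (I) or $\Leaf(t)$ in case
(II). Again these symbols are not in $\tau$.
\end{proof}

\begin{Theorem}\label{thm:strict}
If $\tau$ is neither anchored nor degenerate, then
$\mD_k(\tau)\subsetneq\mD_{k+1}(\tau)$ for every $k\geq1$.
\end{Theorem}
\begin{proof}
Suppose that $Q_k$ is equivalent on trees to a query $Q$ of schema $\tau$ with
at most $k$ intensional predicates. Let $P$ be its query predicate, and let $r$
bound the number of variables per rule.

For $S,S'\subseteq\Omega$ and $L\geq2$, let $w_{S,S',L}$ be the word over $\Z$
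with
\[
 w_{S,S',L}(i):=\begin{cases}
 A_S&\text{if }i\leq0,\\
 \square&\text{if }0<i<L,\\
 B_{\Omega\setminus S'}&\text{if }i\geq L.
 \end{cases}
\]
Choose a word $w$ over $\Z\times\Z$ in which each \emph{row} $\{n\}\times\Z$
carries some word $w_{S,S,L}$; we call $(S,L)$ the \emph{type} of the row. We
require that, for each type, the set of numbers $n$ of rows of this type is
unbounded both above and below. Evaluate $Q$ on $\mathcal U:=\cS(w)$.

\smallskip\noindent\emph{Step 1: $P$ is empty on $\mathcal U$.}
A derivation of a $P$-fact uses finitely many cells. They are covered by finite
intervals of distinct rows. Let $w_1,\dots,w_n$ be the words on these
intervals, in their order, and let $T:=T(\#w_1\#w_2\cdots\#w_n)$. By
Facts~\ref{fact:shift} and~\ref{fact:basic}, $Q(T)\neq\emptyset$. But each
$w_i$ uses only the letters $A_S$, $\square$, $B_{\Omega\setminus S}$ for a
single $S$, so $Q_k(T)=\emptyset$ by (Q1). This is a contradiction.

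\smallskip\noindent\emph{Step 2: Long runs of $\square$-cells are coloured
uniformly in the middle.}
The \emph{colour} of a $\square$-cell of $\mathcal U$ is the set of pairs
$(p,Y)$ such that the intensional predicate $Y$ holds at its node number $p$.
By Step~1 there are at most $2^{3(k-1)}$ colours.

Let $1\leq i'\leq i$ and $1\leq j'\leq j$. Consider position $i$ in a row of
type $(S,i+j)$ and position $i'$ in a row of type $(S,i'+j')$. Translate the
first row onto the second by $i'-i$. This sends $A_S$-cells to $A_S$-cells and
$B_{\Omega\setminus S}$-cells to $B_{\Omega\setminus S}$-cells. By the choice
of $w$, we can extend the translation to a strictly increasing map on all
positions, sending every other row without shift onto a row of its own type.
By Fact~\ref{fact:shift}, this gives a homomorphism from $\mathcal U$ to
itself. So the colour of the first cell is a subset of the colour of the
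second.

Taking $(i',j')=(i,j)$, we see that the colour at position $i$ of a row of type
$(S,i+j)$ does not depend on the row. Call it $c_S(i,j)$. We have shown that
$c_S(i,j)$ can only shrink when $i$ and $j$ grow, so it is constant beyond a
pair $(i,j)$ at which its cardinality is minimal. Hence there are $m\geq1$ and
colours $c_S$ such that
\[
 c_S(i,j)=c_S\qquad\text{for all $S\subseteq\Omega$ and all $i,j\geq m$.}
\]

\noindent\emph{Step 3: Combining two rows.}
As $\Omega$ has $2^{3k}>2^{3(k-1)}$ subsets, there are $S\neq S'$ with
$c_S=c_{S'}$. We may assume $S\not\subseteq S'$. Let $L:=2m+r$ and
$\mathcal V:=\cS(w_{S,S',L})$. Fix a row $W$ of type $(S,L)$ and a later row
$W'$ of type $(S',L)$. Interpret the intensional predicates of $Q$ on cell $i$
of $\mathcal V$ as on cell $i$ of $W$ if $i\leq m+r$, and as on cell $i$ of
$W'$ if $i\geq m$. In both cases the cells have the same letter. For
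$m\leq i\leq m+r$ the two prescriptions agree, since $c_S=c_{S'}$.

This interpretation is closed under the rules of $Q$. Indeed, consider a rule
instance whose body is true. It touches at most $r$ cells, so it avoids the
cell at some position $i_0\in\{m,\dots,m+r\}$. Map the cells $i<i_0$ to the
corresponding cells of $W$, and the cells $i>i_0$ to those of $W'$. By
Fact~\ref{fact:shift} this preserves the extensional atoms, and each node
satisfies the same intensional predicates as its image. So the image of the
body is true in $\mathcal U$. Hence the image of the head is true in
$\mathcal U$, and the head is true in $\mathcal V$.

By Step~1, $P$ is empty in this interpretation. So no $P$-fact is derivable in
$\mathcal V$. On the other hand,
$S\cap(\Omega\setminus S')\neq\emptyset$, and by (Q2) some $P$-fact is
derivable in $T(A_S\,\square^{L-1}B_{\Omega\setminus S'})$. By
Fact~\ref{fact:shift}, this tree maps homomorphically into the cells
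$0,\dots,L+1$ of $\mathcal V$. This contradicts Fact~\ref{fact:basic}.
\end{proof}

Note that the programs $Q_k$ are linear, while the lower bound applies to all
programs. Note also that, by Theorem~\ref{thm:collapse}, adding $\Root$ to the
schema lowers the number of predicates needed for $Q_k$ from $k+1$ to at most
two.

\subsection{The Degenerate Schemas}

\begin{Proposition}\label{prop:degenerate}
If $\tau$ is degenerate, then every query in $\mD(\tau)$ is a finite union of
conjunctive queries. In particular, $\mD(\tau)=\mD_1(\tau)$.
\end{Proposition}
\begin{proof}
Let $q\in\mD(\tau)$, and let $n$ be the number of states of the automaton for
$q$ from the proof of Proposition~\ref{prop:nf}. Here a homomorphism between
trees is simply a map that preserves $\Child$. Let $v\in q(T)$. Among the pairs
$(T',v')$ with $v'\in q(T')$ that map homomorphically to $(T,v)$, choose one
with the fewest nodes. We show that $T'$ has at most $n^2+2n$ nodes.

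Let $v'=v_0,v_1,\dots,v_d$ be the path from $v'$ to the root. The \emph{side
part} of $v_i$ consists of the nodes off this path whose nearest ancestor on
the path is $v_i$. It can be folded onto a longest downward path in it. Since
$q$ is preserved under homomorphisms, minimality implies that each side part is
a single, possibly empty, path. In particular, $(T',v')$ has a code, and this
code is accepted.

If a side part had more than $n$ nodes, two of them would receive the same
state. We could then shorten it and obtain a smaller pair that is still
accepted and embeds into $(T',v')$. So each side part has at most $n$ nodes.
For $i\geq n$, the side part of $v_i$ can thus be folded onto
$v_{i-1},\dots,v_0$, and is empty by minimality. If $d\geq2n$, two of
$v_n,\dots,v_d$ would receive the same state, and shortening the path between
them would again give a smaller accepted pair that embeds into $(T',v')$. So
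$d<2n$, and the bound follows.

Consequently, $v\in q(T)$ iff $(T,v)$ receives a homomorphism from one of the
finitely many pairs $(T',v')$ with $v'\in q(T')$ and at most $n^2+2n$ nodes.
Each of these pairs yields one non-recursive rule for the query predicate.
\end{proof}

Theorems~\ref{thm:collapse} and~\ref{thm:strict},
Observation~\ref{obs:one} and Proposition~\ref{prop:degenerate} together cover
all cases.

\begin{Theorem}\label{thm:main}
Let $\Sigma$ be a finite non-empty alphabet, and let $\tau$ be one of the 48
schemas $\tau_u^M$, $\tau_o^M$. For unary queries on finite $\Sigma$-labeled
trees, the following holds.
\begin{enumerate}[(a)]
\item If $\Root\in\tau$ or $\{\Leaf,\Ls\}\subseteq\tau$, then
$\mD_1(\tau)\subsetneq\mD_2(\tau)=\mD(\tau)$.
\item If $|\Sigma|=1$ and $\tau$ is $\tau_u$ or $\tau_u^{\{\Desc\}}$, then
$\mD_1(\tau)=\mD(\tau)$.
\item In all other cases, $\mD_k(\tau)\subsetneq\mD_{k+1}(\tau)$ for every
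$k\geq1$.
\end{enumerate}
\end{Theorem}

\end{document}
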